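\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Mean Repulsion Can Create Spurious Mixture Components,\\ Wasserstein Repulsion Cannot: A Sharp Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Repulsive priors are designed to remove redundant mixture components. We prove that repulsion between component means can create such components in a correctly specified Gaussian mixture. Suppose that exactly two true components in $\R^p$ share a mean, and that the prior vanishes like the $\gamma$th power of the smallest distance between means. The posterior on the number of components is then consistent for $\gamma<p(3p+5)/6$ and inconsistent for $\gamma>p(3p+5)/6$. On the line we find its exact limit for every noncritical $\gamma$: a true component breaks into $k\approx\sqrt{\gamma/2}$ pieces, and the contraction rate of the mixing measure falls to $n^{-1/(4k)}$. Under exponential repulsion the number of components diverges in every dimension, even if the true means are only logarithmically close. Repulsion in the Wasserstein distance, however strong, recovers every finite mixture at a nearly parametric rate.
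\end{abstract}

\noindent\textbf{Keywords:} Repulsive Mixture Model, Wasserstein Metric, Number of Components, Mixing Measure, Heat Polynomials

\section{Introduction}
Bayesian mixture models are often used to count and describe subpopulations, and fitted components that duplicate one another defeat this purpose. Repulsive priors \cite{Petralia,Xu,Xie,Quinlan} and the related non-local priors \cite{Fuquene} address the problem by giving little mass to configurations with nearby components. The expectation is that stronger repulsion gives fewer components.

For location-scale mixtures, most of these priors measure closeness by the means alone. F\'uquene et al.\ \cite{Fuquene} point out that this also penalizes components with equal means and different covariances, and regard it as harmless when the interest lies in well-separated locations. Petralia et al.\ \cite{Petralia} offer a Kullback--Leibler alternative. Huang and Ng \cite{HN} propose the Wasserstein repulsive Gaussian mixture (WRGM) model and compare it with mean repulsion in simulations built around two concentric components. Their theory concerns density estimation, where the two kinds of repulsion have the same guarantees up to logarithms. They leave open the behavior of the mixing measure and the selection of the number of components. A recent analysis of overlap-based repulsion \cite{Overlap} excludes underfitting, but treats neither surplus components nor the recovery of atoms.

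Without repulsion, a prior on the number of components gives consistent inference for finite mixtures \cite{Nobile,Guha}. The familiar failures come from a misspecified kernel \cite{Cai} or from a prior with infinitely many components \cite{MH}. We show that repulsion itself can cause failure, with a correct kernel and a prior of full support. When true components are concentric, mean repulsion above an explicit threshold makes the posterior add components. We determine the threshold in every dimension and for every finite true mixture, and we determine the limiting number of components on the line. The WRGM model has no such threshold. This answers both questions of \cite{HN} for finite mixtures and separates the two kinds of repulsion.

The mechanism is the heat equation. A Gaussian is imitated very accurately by a small cloud of slightly narrower Gaussians, none of which needs to sit at its mean. The posterior can therefore evade the repulsion by splitting a component. Such cancellations underlie the slow rates of Ho and Nguyen \cite{HoNguyen}. Zhang and Zhang \cite{ZZ} determined their maximal order, and Nguyen et al.\ \cite{NLRH} proved inverse bounds that allow small weights. Those results say which clouds exist. We also need their prior volume, uniformly over all weights and scales. We then compare volumes in the manner of Rousseau and Mengersen \cite{RM} and of singular learning theory \cite{Watanabe}.

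Section~\ref{sec:bg} collects background and notation. Section~\ref{sec:method} specifies the priors and states the results. Section~\ref{sec:ex} applies them to two examples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Background and Notations}\label{sec:bg}

\subsection{Background on Heat Polynomials}
Define polynomials $H_s$ on $\R^2$ by
\[
e^{x\xi+t\xi^2/2}=\sum_{s\ge0}H_s(x,t)\,\xi^s/s! .
\]
For $t>0$, $H_s(x,t)$ is the $s$th moment of $N(x,t)$. We have $\partial_xH_s=sH_{s-1}$, $\partial_tH_s=\frac12\partial_x^2H_s$ and $H_s(rx,r^2t)=r^sH_s(x,t)$. We call $(x,t)\mapsto(rx,r^2t)$ the \emph{dilation} by $r$, and put $|z|=|x|+|t|^{1/2}$ for $z=(x,t)$. For a finitely supported measure $\mu$ on $\R^2$, let $M_s(\mu)=\int H_s\,d\mu$.

A \emph{heat polynomial} is a real linear combination of the $H_s$, and its degree is its degree in $x$. Translates of heat polynomials are heat polynomials. For a nonzero heat polynomial $v$, let $\mathrm{ord}_{(x,t)}v$ be the multiplicity of $x$ as a zero of $v(\cdot,t)$, and set
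\[
\mathcal Z_v=\sum_{z\in\R^2}\lfloor \mathrm{ord}_zv/2\rfloor\,\delta_z .
\]
A \emph{double zero} is a point where $v=\partial_xv=0$. We use Sturm's theorem on zeros of solutions of the heat equation (see \cite{Angenent}) in the following form.
\begin{itemize}
\item[S1] The polynomial $v(\cdot,t_0)$ has exactly $\deg v-2\mathcal Z_v\{t<t_0\}$ real zeros, counted with multiplicity. In particular, $\mathcal Z_v(\R^2)\le(\deg v)/2$.
\item[S2] If $v_n\to v\neq0$ with bounded degrees, then every $z$ has arbitrarily small neighborhoods $R$ such that $\mathcal Z_{v_n}(R)=\mathcal Z_v(\{z\})$ for large $n$.
\end{itemize}
For polynomials the proof is short. At a zero of order $s$, $r^{-s}v(x+ry,t\pm r^2)$ tends to a nonzero multiple of $H_s(y,\pm1)$ as $r\to0$. The zeros of $H_s(\cdot,-1)$ are simple and real, and those of $H_s(\cdot,1)$ are simple and lie on the imaginary axis. So $s$ real zeros arrive and $s\bmod 2$ leave. The same scaling with $r\to\infty$ shows that all zeros are real and simple for very negative $t$. Thus the discriminant vanishes at only finitely many times, and S1 follows. For S2, take a small rectangle $R$ such that $v$ has no zero on its vertical sides and only simple zeros on its horizontal sides. Then $2\mathcal Z_v(R)$ is the number of zeros on the bottom minus the number on the top, which is stable under perturbation.

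\subsection{Notations}
Let $\mathcal S$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$, and let $\Theta=\R^p\times\mathcal S$. Put
\[
q=p(p+1)/2,\qquad d=p+q .
\]
For $\theta=(m,\Sigma)$, let $\|\theta\|=\|m\|+\|\Sigma\|_F$ and let $\phi(\cdot|\theta)$ be the density of $N(m,\Sigma)$. For a signed measure $F$ on $\Theta$, let $f_F=\int\phi(\cdot|\theta)\,dF(\theta)$. We write $W_2(\theta,\theta')$ for the 2-Wasserstein distance between two Gaussians. On $\Theta$ it satisfies
\begin{equation}\label{eq:W2}
\|m-m'\|\le W_2(\theta,\theta')\le C\|\theta-\theta'\|.
\end{equation}
Mixing measures are compared in the 1-Wasserstein distance $W_1$ with cost $\|\theta-\theta'\|$.

The constants $c,C>0$ may change from line to line, and $\lesssim$ and $\asymp$ hide such constants. The data $y_1,\dots,y_n$ are independent with density $f_0$. We say that the posterior \emph{concentrates on} $A_n$ if $\Pi(A_n|y_1,\dots,y_n)\to1$ in probability.

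\section{Methodology}\label{sec:method}

\subsection{Model Specification}
We use the hierarchical prior of \cite{Xie,HN}. The mixing measure is $F=\sum_{i=1}^Kw_i\delta_{\theta_i}$ with $K\sim p_K$. Given $K$, the weights are symmetric Dirichlet with parameter $\beta$. Independently, the atoms have density
\[
\frac1{Z_K}\,h_K(\theta_1,\dots,\theta_K)\prod_{i=1}^Kp_m(m_i)\,p_\Sigma(\Sigma_i),
\]
where $Z_K$ is the normalizing constant and $h_1=1$. The WRGM model takes
\begin{equation}\label{eq:hW}
h_K=\min_{i<i'}g\big(W_2^2(\theta_i,\theta_{i'})\big).
\end{equation}
Mean repulsion takes
\begin{equation}\label{eq:hM}
h_K=g(\Delta),\qquad \Delta=\min_{i<i'}\|m_i-m_{i'}\|.
\end{equation}
We also consider the product forms of mean repulsion from \cite{Petralia} and \cite{Xie}:
\begin{align}
h_K&=\prod_{i<i'}g(\|m_i-m_{i'}\|),\label{eq:hP}\\
h_K&=\prod_{i<i'}g(\|m_i-m_{i'}\|)^{1/K}.\label{eq:hR}
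\end{align}

\subsection{Posterior Behavior of the Components}

\subsubsection{Assumptions}
The following conditions are in force throughout.
\begin{itemize}
\item[A0] $f_0=f_{F_0}$, where $F_0=\sum_{j=1}^{K_0}w_j^0\delta_{\theta_j^0}$ has positive weights and distinct atoms $\theta_j^0=(m_j^0,\Sigma_j^0)$ in the interior of $\Theta$.
\item[A1] $g$ is nondecreasing and $0<g(x)\le1$ for $x>0$.
\item[B1] $\beta>0$.
\item[B2] $p_m$ is bounded and has sub-Gaussian tails.
\item[B3] $p_m(m)\ge c\exp(-C\|m\|^\alpha)$ for some $\alpha\ge2$.
\item[B4] $p_\Sigma$ is bounded above and away from zero on $\mathcal S$.
\item[B5] $p_K(K)\ge c\,e^{-CK\log K}$ and $\sum_{N\ge K}p_K(N)\le Ce^{-cK}$ for all $K\ge1$.
\end{itemize}
Conditions B1--B5 hold for the normal, truncated inverse-Wishart and zero-truncated Poisson priors used in \cite{HN}. The true mixture enters the thresholds through
\[
L=K_0-\#\{m_1^0,\dots,m_{K_0}^0\},
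\]
the number of components that would have to be removed to leave distinct means.

\subsubsection{Wasserstein Repulsion}
The first result is the benchmark. It extends the known consistency of non-repulsive mixtures \cite{Guha} to Wasserstein repulsion of arbitrary strength.

\begin{theorem}\label{thm:W}
Under \eqref{eq:hW}, the posterior concentrates on
\begin{equation}\label{eq:good}
\big\{K=K_0,\ \ W_1(F,F_0)\le(\log n)^C/\sqrt n\big\}
\end{equation}
for some $C$. The same holds under \eqref{eq:hM} if $L=0$.
\end{theorem}

\subsubsection{Mean Repulsion}
Define
\[
\gamma_p=q+\frac p3=\frac{p(3p+5)}6 .
\]

\begin{theorem}\label{thm:main}
Let $L\ge1$, let $h_K$ be given by \eqref{eq:hM}, and suppose that $g(x)\asymp x^\gamma$ as $x\to0$, with $\gamma>0$. Let $\eta>0$.
\begin{itemize}
\item[(i)] If $\gamma<L\gamma_p$, the posterior concentrates on \eqref{eq:good}.
\item[(ii)] If $\gamma>L\gamma_p$, the posterior concentrates on
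\[
\Big\{K\ge\max\Big(K_0+L,\ \frac{\sqrt{\gamma L}}{4d+6}\Big),\ \ W_1(F,F_0)\ge n^{-1/8-\eta}\Big\}.
\]
\item[(iii)] If $\gamma_p<\gamma/L<q+11p$, the posterior also concentrates on
\[
\{K=K_0+L,\ \ W_1(F,F_0)\le n^{-1/8+\eta}\}.
\]
\end{itemize}
\end{theorem}

For $p=1$, part (iii) covers $4/3<\gamma/L<12$. The next theorem completes the picture on the line.

\begin{theorem}\label{thm:stairs}
In the setting of Theorem~\ref{thm:main}, let $p=1$ and suppose that
\[
2k(k-1)<\gamma/L<2k(k+1)
\]
for an integer $k\ge3$. Then the posterior concentrates on
\[
\big\{K=K_0+L(k-1),\ \ n^{-1/(4k)-\eta}\le W_1(F,F_0)\le n^{-1/(4k)+\eta}\big\}.
\]
\end{theorem}

\begin{remark}
To see where $\gamma_p$ comes from, let $L=1$ and $\eps=n^{-1/2}$. A fit with $K_0$ atoms has two means within about $\eps$ of each other, which costs a factor $\eps^\gamma$. Splitting one of them into two atoms at distance $\eps^{1/4}$ costs $\eps^{(p+3q)/4}$ in volume and only $\eps^{\gamma/4}$ in repulsion. The costs agree at $\gamma=\gamma_p$. The main work is to show that no configuration with more atoms, small weights or several scales does better. In particular, the thresholds do not depend on $\beta$.
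\end{remark}

Petralia et al.\ \cite{Petralia} use a function $g$ that vanishes faster than every power. For this choice the number of components diverges, and exact equality of the true means is not needed.

\begin{theorem}\label{thm:exp}
Let $L\ge1$ and $g(x)=\exp(-\tau x^{-\nu})$ with $\tau,\nu>0$. Let $h_K$ be any of \eqref{eq:hM}--\eqref{eq:hR}. There are $c,C>0$ with the following property. Suppose the data come from $F_{0,n}$, obtained from $F_0$ by moving each mean by at most $(\log n)^{-C}$. Then the posterior concentrates on
\[
\Big\{K\ge\frac{c\log n}{\log\log n},\ \ W_1(F,F_{0,n})\ge(\log n)^{-C},\ \ \|f_F-f_{F_{0,n}}\|_1\le\frac{(\log n)^C}{\sqrt n}\Big\}.
\]
\end{theorem}

\begin{remark}
The density is still estimated at a nearly parametric rate. A density contraction theorem therefore cannot detect the failure.
\end{remark}

For the full product \eqref{eq:hP}, every positive exponent fails for some finite mixture.

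\begin{proposition}\label{prop:prod}
Let $g(x)\asymp x^\gamma$ as $x\to0$. Let $G$ be the largest number of true components with a common mean, and let $P$ be the number of pairs of true components with equal means. The posterior concentrates on $\{K>K_0\}$ in each of the following cases:
\begin{itemize}
\item[(a)] $h_K$ is given by \eqref{eq:hP} and $\gamma(2G-3)>p+3q$;
\item[(b)] $h_K$ is given by \eqref{eq:hR} and $\gamma P>\beta K_0(K_0+1)$.
\end{itemize}
\end{proposition}

\section{Examples}\label{sec:ex}
Consider first the contaminated normal $wN(0,\sigma_1^2)+(1-w)N(0,\sigma_2^2)$, for which $K_0=2$ and $L=1$. The table gives the behavior under \eqref{eq:hW} and \eqref{eq:hM}, with rates stated up to a factor $n^{o(1)}$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Repulsion & Limit of $K$ & Rate in $W_1$\\
\midrule
Wasserstein, any $g$ & $2$ & $n^{-1/2}$\\
Mean, $\gamma<4/3$ & $2$ & $n^{-1/2}$\\
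Mean, $4/3<\gamma<12$ & $3$ & $n^{-1/8}$\\
Mean, $12<\gamma<24$ & $4$ & $n^{-1/12}$\\
Mean, $24<\gamma<40$ & $5$ & $n^{-1/16}$\\
Mean, $g(x)=\exp(-\tau x^{-\nu})$ & $\infty$ & at best logarithmic\\
\bottomrule
\end{tabular}
\end{center}

The choice $g(x)=x/(g_0+x)$ of \cite{Xie} has $\gamma=1$ in \eqref{eq:hM}, so it is consistent for every finite mixture in every dimension. Applying the same function to the squared distance gives $\gamma=2$. This is the prior obtained by deleting the covariance term from the WRGM prior of \cite{HN}, and it selects three components for the contaminated normal. Products with $\gamma=2$ have the local behavior of the priors in \cite{Quinlan,Fuquene}. By Proposition~\ref{prop:prod}, \eqref{eq:hP} with $\gamma=2$ fails on the line once three components are concentric.

The simulations of \cite{HN} have $p=2$ and $L=1$. The threshold there is $11/3$, and exactly one spurious component appears for $11/3<\gamma<25$.

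\section{Discussion}\label{sec:disc}
Mean repulsion does not force concentric components to merge. When it is strong enough, it breaks them into pieces and slows the estimation of the mixing measure. Repulsion between whole component distributions avoids this, which supports the modeling choice of \cite{HN}.

Three questions remain. We do not treat the critical exponents, where logarithmic factors matter. For $p\ge2$ and $\gamma/L\ge q+11p$, we prove inconsistency but do not identify the limit of $K$. Finally, the conditions of Proposition~\ref{prop:prod} and the growth rate in Theorem~\ref{thm:exp} are not shown to be sharp.

\appendix

\section{Proofs of Theoretical Results}
We state four estimates, deduce the main results, and then prove the estimates. The lemmas on heat polynomials are in Appendix~\ref{app:tech}.

\subsection{Four Estimates}
Let $Q_K$ be the prior given $K$ when $h_K\equiv1$, and let $D_0=K_0(d+1)-1$. For a sufficiently large constant $C_0$, put
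\[
\mathcal B_n=\Big\{F:\int f_0\log\frac{f_0}{f_F}\le\frac{C_0}n,\ \int f_0\Big(\log\frac{f_0}{f_F}\Big)^2\le\frac{C_0}n\Big\}.
\]

\begin{lemma}\label{lem:reduce}
Let $h_K$ be any of \eqref{eq:hW}--\eqref{eq:hR}, and suppose $\Pi(\mathcal B_n)\ge\exp\{-(\log n)^a\}$ for some $a$.
\begin{itemize}
\item[(a)] If $\Pi(A_n)\lesssim n^{-c}\,\Pi(\mathcal B_n)$, the posterior concentrates on the complement of $A_n$.
\item[(b)] For some $\ell=(\log n)^C$, the posterior concentrates on
\[
\mathcal G_n=\{K\le\ell,\ \max_i\|m_i\|\le\ell,\ \|f_F-f_0\|_1\le\ell/\sqrt n\}.
\]
\end{itemize}
The density $f_0$ may depend on $n$, and $C$ depends only on $a$ and the prior.
\end{lemma}

\begin{lemma}\label{lem:largeK}
Under \eqref{eq:hW} or \eqref{eq:hM}, for every $a$ there is $K_1$ with $\Pi(\mathcal G_n\cap\{K>K_1\})\lesssim n^{-a}$.
\end{lemma}

For $F$ with $K$ atoms, let $\mathcal D(F)$ be the largest absolute difference between corresponding moments of $f_F$ and $f_0$ of order less than $2(K+K_0)$. We may take $\ell\ge\log n$. Splitting the moment integrals at $\|y\|=2\ell$ shows that, for fixed $K_1$,
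\begin{equation}\label{eq:epsn}
\mathcal D(F)\le\eps_n:=(\log n)^C/\sqrt n\qquad\text{on }\mathcal G_n\cap\{K\le K_1\}.
\end{equation}

For $u\in(0,1]$ define
\[
\big(k(u),b(u)\big)=
\begin{cases}
(1,\ 0), & u=1,\\
\big(2,\ \tfrac43(1-u)\big), & \tfrac14\le u<1,\\
\big(k,\ 2(k-1)(1-ku)\big), & \tfrac1{2k}\le u<\tfrac1{2k-2},\quad k\ge3,
\end{cases}
\]
and put
\[
\Lambda(u)=p\,b(u)+(q-p)(1-u),\qquad K(u)=K_0+L\,(k(u)-1).
\]
The function $b$ is continuous and convex, and $b(1/(2k))=k-1$ for $k\ge2$. Let
\[
\mathcal A(u,\eps)=\{\mathcal D(F)\le\eps,\ \Delta\ge\eps^u\}\quad(u<1),\qquad \mathcal A(1,\eps)=\{\mathcal D(F)\le\eps\}.
\]

\begin{lemma}\label{lem:upper}
Fix $K$ and $u\in(0,1]$, and let $c_K=\min(\beta,1)/(4K)$. The following hold for mixtures with $K$ atoms and all small $\eps$.
\begin{itemize}
\item[(a)] If $K<K(u)$, then $\mathcal A(u,\eps)$ is empty.
\item[(b)] $Q_K(\mathcal A(u,\eps))\lesssim\eps^{D_0+L\Lambda(u)}$. If $K>K(u)$, this bound improves by the factor $\eps^{c_K}$.
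\item[(c)] If $K=K(u)$ and $F\in\mathcal A(u,\eps)$, then $W_1(F,F_0)\lesssim\eps^{1/(2k(u))}$. If moreover $u=1$, the weights and atoms are within $C\eps$ of the true ones after relabeling.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:lower}
Let $\eps=n^{-1/2}$, $k\ge2$, $r=\eps^{1/(2k)}$, $J\subset\{1,\dots,K_0\}$ and $K=K_0+|J|(k-1)$. Suppose that either
\begin{itemize}
\item[(a)] $k=2$ or $p=1$, and $\lambda=\Lambda(1/(2k))$; or
\item[(b)] $k$ is even and $\lambda=(k-1)(d+1)$.
\end{itemize}
Then $\mathcal B_n$ has a subset of $Q_K$-probability $\gtrsim\eps^{D_0+|J|\lambda}$ with the following structure. There are $k$ atoms within $Cr$ of $\theta_j^0$ if $j\in J$, and one otherwise. Two fitted means near the same true mean are at distance $\asymp\eps$ if both belong to components outside $J$, and at distance $\asymp r$ otherwise.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:W}}
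Apply Lemma~\ref{lem:lower} with $J=\emptyset$. In both cases of the theorem, $h_{K_0}$ is bounded below near the true atoms. Hence $\Pi(\mathcal B_n)\gtrsim n^{-D_0/2}$. By Lemmas~\ref{lem:reduce} and~\ref{lem:largeK} and by \eqref{eq:epsn}, the posterior concentrates on $\mathcal A(1,\eps_n)\cap\{K\le K_1\}$.

Now use Lemma~\ref{lem:upper} with $u=1$. The part of this set with $K<K_0$ is empty. The part with $K>K_0$ has prior mass $\lesssim\eps_n^{D_0+c_{K_1}}$, so Lemma~\ref{lem:reduce}(a) removes it. Lemma~\ref{lem:upper}(c) gives the rate. \qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:stairs}}
Let $E(u)=\gamma u+L\Lambda(u)$. This function is convex and piecewise linear, with slopes
\begin{equation}\label{eq:slopes}
\gamma-L\gamma_p\ \text{ on }(\tfrac14,1),\qquad
\gamma-L\{2pk(k-1)+q-p\}\ \text{ on }(\tfrac1{2k},\tfrac1{2k-2}),\quad k\ge3.
\end{equation}
Call $u_*$ \emph{attained} if $\Pi(\mathcal B_n)\gtrsim n^{-(D_0+E(u_*))/2}$. Lemma~\ref{lem:lower} with $J=\emptyset$ shows that $1$ is attained. Next let $J$ contain all but one of the components at each true mean, so that $|J|=L$. Lemma~\ref{lem:lower}(a) shows that $1/4$ is attained, and that every $1/(2k)$ with $k\ge2$ is attained if $p=1$.

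As before, we may restrict to $\mathcal A(1,\eps_n)\cap\{K\le K_1\}$. Let $U$ be $\log\Delta/\log\eps_n$ truncated to $[0,1]$. For $0\le u'<u\le1$, the event $u'\le U\le u$ lies in $\mathcal A(u,\eps_n)$, and $h_K\lesssim\eps_n^{\gamma u'}$ on it. By Lemma~\ref{lem:upper}(b), its prior mass is
\begin{equation}\label{eq:slice}
\lesssim\eps_n^{\,D_0+E(u)-\gamma(u-u')}.
\end{equation}
Cover $[0,1]$ by finitely many short intervals and apply Lemma~\ref{lem:reduce}(a). For an attained $u_*$ and any $\eta>0$, this gives two conclusions:
\begin{itemize}
\item if $E$ is strictly increasing on $[u_*,1]$, the posterior concentrates on $U\le u_*+\eta$;
\item if $E$ is strictly decreasing on $(0,u_*]$, the posterior concentrates on $U\ge u_*-\eta$.
\end{itemize}

Suppose that an attained $u_*\in\{1,\frac14,\frac16,\dots\}$ is the unique minimizer of $E$. Choose $\eta$ so small that $2\gamma\eta<c_{K_1}$ and that $u=\min(u_*+\eta,1)$ has $k(u)=k(u_*)$. The posterior concentrates on $|U-u_*|\le\eta$, which lies in $\mathcal A(u,\eps_n)$. There $K<K(u_*)$ is impossible. The part with $K>K(u_*)$ has prior mass $\lesssim\eps_n^{D_0+E(u_*)-2\gamma\eta+c_{K_1}}$. Hence the posterior concentrates on $K=K(u_*)$, and Lemma~\ref{lem:upper}(c) bounds $W_1$ from above.

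For the lower bound on $W_1$, take two concentric true atoms. At most one fitted mean is at distance less than $\Delta/2$ from their common mean. Since their covariances differ, one of the two has no fitted atom within $c\min(\Delta,1)$. Thus
\begin{equation}\label{eq:W1low}
W_1(F,F_0)\gtrsim\min(\Delta,1).
\end{equation}

By \eqref{eq:slopes}, the unique minimizer is $1$ in Theorem~\ref{thm:main}(i), $1/4$ in Theorem~\ref{thm:main}(iii), and $1/(2k)$ in Theorem~\ref{thm:stairs}. This proves those three statements.

In Theorem~\ref{thm:main}(ii), $E$ is strictly increasing on $[\frac14,1]$. So the posterior concentrates on $U\le\frac14+\eta$, where we may assume $\eta<\frac34$. Lemma~\ref{lem:upper}(a) gives $K\ge K_0+L$, and \eqref{eq:W1low} gives the bound on $W_1$.

It remains to prove the square-root bound. Let $k$ be the smallest even integer with $k\ge\sqrt{\gamma/L}$. As $\gamma>L$, we have $k-1\le2\sqrt{\gamma/L}$. Lemma~\ref{lem:lower}(b) gives $\Pi(\mathcal B_n)\gtrsim n^{-(D_0+E')/2}$, where
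\[
E'=L(k-1)(d+1)+\gamma/(2k)\le(2d+\tfrac52)\sqrt{\gamma L}.
\]
Put $u=(2d+3)\sqrt{L/\gamma}$, so that the claim is $K\ge L/(2u)$. If $u\ge1$, this follows from $K\ge K_0$. If $u<1$, the event $U\ge u$ has prior mass $\lesssim\eps_n^{D_0+\gamma u}$, and $\gamma u>E'$. The posterior therefore concentrates on $\mathcal A(u,\eps_n)$, where $K\ge K(u)\ge Lk(u)\ge L/(2u)$. \qed

\subsection{Proof of Theorem \ref{thm:exp}}
Write $f_0=f_{F_{0,n}}$, and let $e_1$ be the first coordinate vector. Until the last paragraph, all constants are uniform over displacements of the means of size at most one.

Fix a small $\sigma>0$. For a true atom $(m,\Sigma)$, the product
\[
\phi(x|0,\sigma^2)\,\phi(y|m+xe_1,\Sigma-\sigma^2e_1e_1^T)
\]
equals $\phi(y|m,\Sigma)$ times a normal density in $x$ of fixed variance. By Poisson summation, its Riemann sum over any translate of $\delta\mathbb Z$ is $\phi(y|m,\Sigma)(1+O(e^{-c/\delta^2}))$. For the $j$th true atom, choose the translate that puts the first coordinates of the new means in $\delta(\mathbb Z+j/K_0)$.

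Given $a$, take $\delta=c/\sqrt{\log n}$, discard the terms with $|x|>C\sqrt{\log n}$, and renormalize. This gives a mixture with $O(\log n)$ atoms and $\Delta\ge\delta/K_0$ whose density is uniformly within $n^{-a}$ of $f_0$. Perturb its atoms by at most $n^{-a}$, and its weights by at most $n^{-a}$ in $\ell_1$. The resulting densities are uniformly within $Cn^{-a}$ of $f_0$ and are bounded below by $ce^{-C\|y\|^2}$. Splitting the integrals at $\|y\|=C\sqrt{\log n}$ shows that these mixtures lie in $\mathcal B_n$ when $a$ is large. On this set $h_K\ge g(\delta/(2K_0))^{K^2}$. Since $Z_K\le1$, Conditions B1--B5 give $\Pi(\mathcal B_n)\ge\exp\{-(\log n)^C\}$.

By Lemma~\ref{lem:reduce}(b), the posterior concentrates on $\mathcal G_n$. Let $\delta_n=(\log n)^{-C_1}$. On $\{K\le\ell,\ \Delta\le\delta_n\}$, the bound \eqref{eq:Z} below gives
\[
h_K/Z_K\le g(\delta_n)^{1/\ell}\exp(C\ell^{1+\alpha}).
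\]
For large $C_1$, Lemma~\ref{lem:reduce}(a) removes this event. So the fitted means are more than $\delta_n$ apart.

Take the constant $C$ of the theorem larger than $C_1$. Two true atoms then have means within $\delta_n/4$ of each other, and covariances a fixed distance apart. They cannot both have a fitted atom within $\delta_n/4$. Hence $W_1(F,F_{0,n})\gtrsim\delta_n$. Lemma~\ref{lem:quant} applies to $(F-F_{0,n})/2$, with $A$ a power of $\log n$, and gives
\[
\ell/\sqrt n\ \ge\ \|f_F-f_0\|_1\ \ge\ (\log n)^{-C'(K+K_0)}.
\]
The lower bound on $K$ follows. \qed

\subsection{Proof of Proposition \ref{prop:prod}}
Let $\eps=n^{-1/2}$. By Lemma~\ref{lem:upper}, the prior mass of $\mathcal A(1,\eps_n)\cap\{K\le K_0\}$ is $\lesssim\eps_n^{D_0+\gamma P}$ in case (a), and $\lesssim\eps_n^{D_0+\gamma P/K_0}$ in case (b). By Lemma~\ref{lem:reduce} and \eqref{eq:epsn}, it suffices to bound $\Pi(\mathcal B_n)$ below by a power of $\eps$ with a smaller exponent.

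In case (a), apply Lemma~\ref{lem:lower} with $k=2$, splitting one component in a concentric group of size $G$. There are then $P-G+1$ pairs of means at distance $\asymp\eps$, and $2G-1$ pairs at distance $\asymp\eps^{1/4}$. The exponent is
\[
D_0+\frac{p+3q}4+\gamma(P-G+1)+\frac{\gamma(2G-1)}4<D_0+\gamma P.
\]

In case (b), take $J=\emptyset$ and add an atom of weight at most $\eps$. Place it in a small fixed ball near $\theta_1^0$ whose means stay away from all true means. The estimate \eqref{eq:chi} below still holds, and the exponent is
\[
D_0+\beta+\frac{\gamma P}{K_0+1}<D_0+\frac{\gamma P}{K_0}.
\]
This completes the proof. \qed

\subsection{Proofs of the Four Estimates}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
By \cite[Lemma 8.1]{GGV}, with probability tending to one,
\[
\int\prod_{i=1}^n\frac{f_F}{f_0}(y_i)\,d\Pi\ge\frac{\Pi(\mathcal B_n)}{\log n}.
\]
The same integral over $A_n$ has expectation $\Pi(A_n)$. Markov's inequality gives (a).

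Placing the means in balls at mutual distance at least one, and using A1 and B3, gives
\begin{equation}\label{eq:Z}
Z_K\ge\exp(-CK^{1+\alpha}).
\end{equation}
By (a) and B5, we may assume that $K$ is at most a power of $\log n$. By (a), B2 and \eqref{eq:Z}, we may then assume the same of $\max_i\|m_i\|$. The remaining densities have polylogarithmic Hellinger entropy at radius $1/n$. For $\ell$ a large enough power of $\log n$, \cite[Theorem 7.1]{GGV} gives tests of $f_0$ against those with $\|f_F-f_0\|_1>\ell/\sqrt n$, with both errors at most $e^{-c\ell^2}$. Together with the first display, this proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:largeK}]
Fix a large integer $N$, and define $A=n^c$ by $A^{CN}=n^{1/4}$, with $C$ from Lemma~\ref{lem:quant}. Condition on $K$, where $N<K_1<K\le\ell$.

Suppose first that some $N$ atoms are at mutual distance at least $1/A$. Condition on all atoms and on the remaining weights. By Lemma~\ref{lem:quant}, membership in $\mathcal G_n$ confines the $N$ weights to a set of $\ell_1$-diameter at most $2\ell n^{-1/4}$. Their sum has a beta distribution, and is below $n^{-1/8}$ with probability $\lesssim(\ell n^{-1/8})^{N\beta}$. Their proportions are Dirichlet and independent of the remaining weights. When the sum exceeds $n^{-1/8}$, the proportions are confined to a set of diameter $2\ell n^{-1/8}$. This case therefore has probability
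\[
\lesssim(\ell n^{-1/8})^{(N-1)\min(\beta,1)},
\]
which is $O(n^{-a})$ for large $N$.

Otherwise there are $N$ atoms such that every atom is within $1/A$ of one of them. Under $Q_K$, this has probability at most $K^N(CN/A)^{K-N}$, which is $O(n^{-a})$ for large $K_1$. Since $p_m$ is bounded, $Q_K(\Delta\ge cK^{-2})\ge1/2$. On the present event, two atoms are within $1/A=o(K^{-2})$ of each other. Monotonicity of $g$ and \eqref{eq:W2} give $h_K\le2Z_K$ there, so the bound transfers to the repulsive prior.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $F\in\mathcal A(u,\eps)$, and take the partition $I_0,\dots,I_{K_0}$ of Lemma~\ref{lem:local}. For $j\ge1$, the cluster $I_j$ has mass $w_j^0+O(\eps)$ and is therefore nonempty. The set $I_0$ has mass $O(\eps)$.

Within $I_j$, let $\omega_i$ be the normalized weights, and put $a_i=m_i-m_j^0$ and $B_i=\Sigma_i-\Sigma_j^0$. Give the label $1$ to a heaviest atom. For every unit vector $\xi$, the measure $\mu_\xi=\sum_i\omega_i\delta_{(\xi^Ta_i,\,\xi^TB_i\xi)}$ satisfies
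\begin{equation}\label{eq:mom}
|M_s(\mu_\xi)|\lesssim\eps,\qquad1\le s\le2K+2.
\end{equation}
A cluster of size $N$ has no $N+1$ atoms. Lemma~\ref{lem:select} with $k=N$ therefore gives $\int|z|\,d\mu_\xi\lesssim\eps^{1/(2N)}$ for every $\xi$, and hence
\begin{equation}\label{eq:radius}
\sum_i\omega_i\|\theta_i-\theta_j^0\|\lesssim\eps^{1/(2N)}.
\end{equation}

Suppose $u<1$. Each true mean has at most one fitted mean at distance less than $\Delta/2$. So in at least $L$ clusters, all atoms satisfy $\|a_i\|\ge\eps^u/2$. Designate $L$ such clusters as \emph{split}. If $u=1$, designate none. There are finitely many choices of partition, split clusters and heaviest atoms, so we fix one. We first bound the volume of the atoms for fixed weights.

\emph{Clusters that are not split.} Given the other atoms, \eqref{eq:mom} with $s=1,2$ confines $(a_1,B_1)$ to a set of volume $\lesssim\eps^d$.

\emph{Split clusters.} Choose unit vectors $\xi_1,\dots,\xi_q$ such that the first $p$ span $\R^p$, the matrices $\xi_l\xi_l^T$ span the symmetric matrices, and $|\xi_l^Ta_1|\gtrsim\|a_1\|$ for all $l$. By compactness of the sphere, finitely many such systems suffice for all $a_1$. Fix one. Put $x_{il}=\xi_l^Ta_i$ and $t_{il}=\xi_l^TB_i\xi_l$. Then $(x_{il})_{l\le p}$ and $(t_{il})_{l\le q}$ are linear coordinates for atom $i$.

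Fix the means and let $l>p$. Since $|x_{1l}|\gtrsim\eps^u$ and $M_1=O(\eps)$, some $i$ has $\omega_i|x_{il}-x_{1l}|\gtrsim\eps^u$. The map $(t_{1l},t_{il})\mapsto(M_2,M_3)$ is affine with determinant $3\omega_1\omega_i(x_{il}-x_{1l})$. Integrating the $t$-coordinates in direction $l$ thus gives a factor $\lesssim\eps^{2-u}$.

For each $l\le p$, Lemma~\ref{lem:volume} gives a factor $\lesssim\eps^{2+b(u)}$. It also shows that the cluster has at least $k(u)$ atoms. The volume of a split cluster is therefore
\[
\lesssim\eps^{\,p(2+b(u))+(q-p)(2-u)}=\eps^{\,d+\Lambda(u)}.
\]

Counting atoms gives (a). If $K=K(u)$, then $I_0$ is empty, each split cluster has $k(u)$ atoms, and each other cluster has one. So (c) follows from \eqref{eq:mom} and \eqref{eq:radius}. The constraints on the cluster masses have Dirichlet probability $\lesssim\eps^{K_0-1}$. Multiplying the bounds gives the first part of (b).

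Finally let $K>K(u)$. There are three cases.
\begin{itemize}
\item If $I_0$ is nonempty, the bound on its mass gains a factor $\eps^\beta$.
\item If $I_0$ is empty and some $\omega_i\le\eps^{1/(4K)}$, we gain $\eps^{\beta/(4K)}$. Indeed, the proportions within clusters are Dirichlet and independent of the cluster masses.
\item Otherwise \eqref{eq:radius} gives $\|a_i\|\lesssim\eps^{1/(4K)}$ for all atoms. The volume bounds above used one atom of each unsplit cluster, and $k(u)$ atoms of each split cluster in direction $\xi_1$, with the others held fixed. Some cluster has a spare atom. Integrating the corresponding coordinate of its mean gains $\eps^{1/(4K)}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lower}]
Give cluster $j$ a mass within $\eps$ of $w_j^0$. This has probability $\gtrsim\eps^{K_0-1}$. For $j\notin J$, put the atom within $\eps/4$ of $(m_j^0+j\eps e_1,\Sigma_j^0)$. For $j\in J$ we use the notation of the preceding proof. We construct a set of proportions and atoms of volume $\gtrsim\eps^{d+\lambda}$ on which
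\begin{equation}\label{eq:fit}
\omega_i\asymp1,\qquad\|a_i\|\lesssim r,\qquad\|B_i\|_F\lesssim r^2,\qquad|M_s(\mu_\xi)|\lesssim\eps\quad(1\le s<2k),
\end{equation}
and on which the means have the stated separation.

\emph{The case $k=2$.} Use as coordinates $\omega_1$, the mean and covariance of the cluster, and
\[
a=a_1-a_2,\qquad T=B_1-B_2+(1-2\omega_1)aa^T/3.
\]
This change of variables preserves volume. Take $\omega_1$ in a small interval around $1/2$, and $a/r$ in a small ball around $2je_1$. Take the mean and covariance within $\eps$ of $\theta_j^0$, and $\|T\|_F\le r^3$. By \eqref{eq:cum}, the third cumulant in direction $\xi$ is $3\omega_1\omega_2(\xi^Ta)(\xi^TT\xi)=O(\eps)$. So \eqref{eq:fit} holds, and the volume is $\asymp\eps^dr^{p+3q}=\eps^{d+\Lambda(1/4)}$.

\emph{The case of even $k$.} Let $x_i$ and $\omega_i$ be the nodes and weights of $k$-point Gauss quadrature for $N(0,1)$. Then $\sum_i\omega_i\delta_{(x_i,-1)}$ has $M_1=\dots=M_{2k-1}=0$, and no node is zero. Take $a_i=\rho_jrx_ie_1$ and $B_i=-\rho_j^2r^2e_1e_1^T$, with constants $\rho_j>0$ that make all the numbers $\rho_jx_i$ distinct. Perturb each of the $kd+k-1=d+\lambda$ parameters by at most $\eps$.

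\emph{The case $p=1$.} For odd $k$ the middle node is zero, and we first move it. At the Gauss configuration, the map
\[
(\omega_i,x_i,t_i)_{i\le k}\mapsto(M_0,\dots,M_{2k-1},x_{i_0})
\]
is a submersion for any $i_0$. To see this, suppose the differentials were linearly dependent. We would get a nonzero polynomial of degree less than $2k$ that vanishes at $x_{i_0}$ and vanishes to order three at the other nodes. This is impossible because $3k-2\ge2k$.

Hence there is a nearby probability measure with $M_1=\dots=M_{2k-1}=0$ whose nodes are distinct and nonzero. At this measure, $(M_1,\dots,M_{2k-1})$ is still a submersion on $\{M_0=1\}$. Dilate it by $\rho_j$ as above. In a small fixed neighborhood, the set where $|M_s|\le\eps r^{-s}$ for $1\le s<2k$ has volume $\asymp\prod_s\eps r^{-s}$. Dilating this set by $r$ gives \eqref{eq:fit} and a volume
\[
\asymp r^{3k}\prod_{s=1}^{2k-1}\eps r^{-s}=\eps^{k+1}=\eps^{d+\lambda}.
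\]

It remains to check that these mixtures lie in $\mathcal B_n$. Let $\psi_j=\phi(\cdot|m_j^0,\frac34\Sigma_j^0)$. Near $\theta_j^0$ we have $\phi(\cdot|\theta)\gtrsim\psi_j$, and $\theta\mapsto\phi(\cdot|\theta)$ is smooth with values in $L^2(1/\psi_j)$. Expand $\phi(\cdot|m_j^0+\zeta a,\Sigma_j^0+\zeta^2B)$ in powers of $\zeta$. The Fourier transform of the $s$th coefficient is a constant times $H_s(\xi^Ta,\xi^TB\xi)$ times the characteristic function of $N(m_j^0,\Sigma_j^0)$. By \eqref{eq:fit}, each normalized cluster density is thus within $O(\eps+r^{2k})=O(\eps)$ of $\phi(\cdot|\theta_j^0)$ in $L^2(1/\psi_j)$. Since $f_F\gtrsim\psi_j$ for every $j$,
\begin{equation}\label{eq:chi}
\int(f_F-f_0)^2/f_F\lesssim1/n.
\end{equation}
This integral dominates both integrals defining $\mathcal B_n$, because $\log x\le x-1$ and $(\log x)^2\le(x-1)^2/x$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
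For $e\ge0$ and $z_1,\dots,z_k\in\R^2$, let $V_e(z_1,\dots,z_k)$ be the determinant with columns $(H_s(z_i))_s$ and $(\partial_xH_s(z_i))_s$, where $2e\le s<2e+2k$. The determinant $V_0$ is homogeneous of degree $2k(k-1)$ under dilation.

For positive measures and the moments $M_1,\dots,M_{2k}$, part (b) of the next lemma is the c{a}ncellation bound of \cite{ZZ}. We need it for every block of consecutive moments.

\begin{lemma}\label{lem:gap}
\begin{itemize}
\item[(a)] If $z_1,\dots,z_k$ are distinct, and are nonzero when $e>0$, then $V_e(z_1,\dots,z_k)\ne0$.
\item[(b)] A signed measure $\mu$ with exactly $k\ge1$ atoms, none at the origin, cannot have $2k$ consecutive vanishing moments $M_s(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Otherwise some nonzero $v$ in the span of $H_{2e},\dots,H_{2e+2k-1}$ has double zeros at all $z_i$. Then $\mathcal Z_v(\R^2)\ge e+k$, which contradicts S1.

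(b) If the block starts at an even index, use (a). Suppose that $M_{2e+1}=\dots=M_{2e+2k}=0$, and let $z_1=(x_1,t_1)$ be an atom with the largest $t$.

If $t_1\ge0$, take a nonzero $v$ in the span of $H_{2e+2},\dots,H_{2e+2k}$ with double zeros at $z_2,\dots,z_k$. These points and the origin give $\mathcal Z_v$ mass $e+k$ in $\{t\le t_1\}$. By S1, $v$ has no other zero at time $t_1$. Hence $v(z_1)\ne0$, which contradicts $\int v\,d\mu=0$.

If $t_1<0$, take a nonzero $v$ in the span of $H_{2e},\dots,H_{2e+2k}$ with double zeros at all atoms. By S1, $v(\cdot,0)$ has at most $2e$ real zeros, so the coefficient of $H_{2e}$ is nonzero. Since $\int v\,d\mu=0$, we get $M_{2e}=0$. This reduces to the even case.
\end{proof}

The next lemma finds many separated atoms in a cloud that imitates a single Gaussian. It requires no lower bound on the weights.

\begin{lemma}\label{lem:select}
For all $N,k\ge1$ there is $c>0$ with the following property. Let $\mu=\sum_{i=1}^N\omega_i\delta_{z_i}$ be a probability measure with $\rho=\int|z|\,d\mu>0$. Suppose $|M_s(\mu)|\le c\rho^s$ for $1\le s\le2k$. Then some set $S$ of $k+1$ atoms satisfies
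\[
|V_0(z_S)|\prod_{i\in S}\omega_i^2\ge c\,\rho^{2k(k+1)}.
\]
\end{lemma}

\begin{proof}
By dilation we may take $\rho=1$. Consider a sequence of such measures with $M_s(\mu)\to0$ for $1\le s\le2k$. It suffices to find a subsequence and a set $S$ for which the left side is bounded away from zero. We pass to subsequences freely, so that all ratios below converge in $[0,\infty]$.

Group the atoms into classes. The bounded atoms form class $0$, with scale $r_0=1$. The others are grouped by the order of $|z_i|$, so that class $\iota$ has $|z_i|\asymp r_\iota\to\infty$. Let $\Omega_\iota$ be the mass of class $\iota$. Since $\rho=1$, we have $\Omega_0\to1$. Normalize class $\iota$, dilate it by $1/r_\iota$, and let $\mu_\iota$ be the limit. It is a probability measure with $k_\iota\ge1$ atoms, none at the origin unless $\iota=0$. We have
\begin{equation}\label{eq:classes}
M_s(\mu)=\sum_\iota\Omega_\iota r_\iota^s\,\{M_s(\mu_\iota)+o(1)\}.
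\end{equation}
Call a class \emph{dominant at $s$} if $\Omega_\iota r_\iota^s$ has the largest order. Comparison with class $0$ then gives $\Omega_\iota r_\iota^{s'}\gtrsim1$ for all $s'\ge s$.

We construct classes $\iota_0=0,\iota_1,\dots$ of increasing scale such that $\iota_l$ is dominant at some $s_l\le2e_l$, where
\[
e_l=k_{\iota_0}+\dots+k_{\iota_{l-1}}.
\]
Start with $s_0=0$. Suppose $\iota_l$ has been chosen and $e_{l+1}\le k$. If $l=0$ and $\mu_0=\delta_0$, then class $0$ contributes $o(1)$ to $\rho=1$. So an unbounded class is dominant at $1$, and we take it as $\iota_1$.

In all other cases, apply Lemma~\ref{lem:gap}(b) to $\mu_{\iota_l}$ with any atom at the origin removed. It gives an $s$ with $s_l<s\le s_l+2k_{\iota_l}\le2k$ and $M_s(\mu_{\iota_l})\ne0$. At this $s$, the term of $\iota_l$ in \eqref{eq:classes} is bounded away from zero, and all classes of smaller scale are negligible beside it. Since $M_s(\mu)\to0$, a class of larger scale is dominant at $s$. Take it as $\iota_{l+1}$, with $s_{l+1}=s\le2e_{l+1}$.

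The construction ends when $e_{l+1}\ge k+1$. For each atom of each chosen limit measure, select a corresponding atom of $\mu$ with weight $\asymp\Omega_{\iota_l}$. From the last class keep only enough to make $k+1$ in total. Label the selected atoms $0,\dots,k$ by increasing scale, and write $r_{(i)}$ for their scales. An atom $i$ of class $\iota_l$ has $2i\ge2e_l\ge s_l$. Hence $\omega_ir_{(i)}^{2i}\gtrsim1$.

Expand $V_0(z_S)$ by Laplace's rule along the column blocks of the classes. The term that assigns higher rows to larger scales has strictly larger order than every other term. Its limiting coefficient is a product of determinants $V_{e_l}$, which are nonzero by Lemma~\ref{lem:gap}(a). Thus $|V_0(z_S)|\asymp\prod_ir_{(i)}^{4i}$, and
\[
|V_0(z_S)|\prod_{i\in S}\omega_i^2\asymp\prod_{i=0}^k\big(\omega_ir_{(i)}^{2i}\big)^2\gtrsim1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:volume}
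Fix $N$, $u\in(0,1)$ and $c,C>0$. For a probability vector $\omega$, let $\mathcal V$ be the set of $(z_1,\dots,z_N)\in[-C,C]^{2N}$ such that
\[
\Big|\sum_i\omega_iH_s(z_i)\Big|\le C\eps\quad(1\le s\le2N+2),\qquad\sum_i\omega_i|x_i|\ge c\,\eps^u.
\]
For small $\eps$, the set $\mathcal V$ is covered by sets $\mathcal V_S$ indexed by the $k(u)$-element subsets $S$ of $\{1,\dots,N\}$. Every section of $\mathcal V_S$ with $(z_i)_{i\notin S}$ fixed has volume $\lesssim\eps^{2+b(u)}$, uniformly in $\omega$. In particular, $\mathcal V$ is empty if $N<k(u)$.
\end{lemma}

\begin{proof}
First let $k=k(u)\ge3$. On $\mathcal V$ we have $\rho\gtrsim\eps^u$, and $u(2k-2)<1$. Apply Lemma~\ref{lem:select} with $\min(k-1,N)$ in place of $k$. It shows that $N\ge k$ and that some $k$-element set $S$ satisfies
\[
|V_0(z_S)|\prod_{i\in S}\omega_i^2\gtrsim\eps^{2k(k-1)u}.
\]
Let this inequality define $\mathcal V_S\subset\mathcal V$. Since $\partial_xH_s=sH_{s-1}$ and $\partial_tH_s=\frac s2\partial_xH_{s-1}$, its left side is a constant multiple of the absolute Jacobian of $z_S\mapsto(M_1,\dots,M_{2k})$. By B\'ezout's theorem, each value of this map has at most $(2k)!$ nonsingular preimages. The area formula bounds the volume of a section by $C\eps^{2k-2k(k-1)u}=C\eps^{2+b(u)}$.

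Now let $k(u)=2$, and let atom $1$ be a heaviest atom. Since $M_1=O(\eps)$ and $u<1$, some $i$ has $\omega_i|x_i-x_1|\gtrsim\eps^u$. Take $S=\{1,i\}$ and fix the other atoms. The first four moments of the normalized pair then lie in intervals of length $O(\eps)$. So do its cumulants $\kappa_1,\dots,\kappa_4$, which are polynomials in these moments. Put
\[
w=\frac{\omega_i}{\omega_1+\omega_i},\quad\varrho=1-2w,\quad a=x_i-x_1,\quad B=t_i-t_1,\quad T=B+\varrho a^2/3.
\]
Note that $w(1-w)\asymp\omega_i$. The change of variables $(z_1,z_i)\mapsto(\kappa_1,\kappa_2,a,T)$ preserves volume. Similar coordinates are used in tests of homogeneity \cite{KS}. A direct computation gives
\begin{equation}\label{eq:cum}
\frac{\kappa_3}{w(1-w)}=3aT,\qquad
\frac{\kappa_4}{w(1-w)}=3T^2+4\varrho a^2T-\frac{3+\varrho^2}6a^4.
\end{equation}
With $aT$ held fixed, the derivative of the last expression in $a$ is $-(6B^2+2a^4)/a$. Its modulus is at least $2|a|^3$.

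Consider the region $r\le|a|\le2r$. The product $aT$ lies in an interval of length $O(\eps/\omega_i)$. Given its value, $a$ lies in a set of length
\[
\lesssim\min\Big(r,\frac\eps{\omega_ir^3}\Big)\le\Big(\frac\eps{\omega_ir}\Big)^{1/3}.
\]
The area in $(a,T)$ is therefore $\lesssim\{\eps/(\omega_ir)\}^{4/3}$. Summing over dyadic $r\gtrsim\eps^u/\omega_i$ gives $\eps^{4(1-u)/3}$. The coordinates $\kappa_1$ and $\kappa_2$ contribute $\eps^2$.
\end{proof}

The following lemma separates the contributions of the true components. For related bounds on compact parameter sets, see \cite{HoNguyen,NLRH}.

\begin{lemma}\label{lem:local}
Fix $K$. There is $C$ such that every $F$ with $K$ atoms has a partition $I_0,\dots,I_{K_0}$ of its atoms with the following property. For $j\ge1$, the atoms of $I_j$ are within distance one of $\theta_j^0$, and
\[
\Big|\sum_{i\in I_j}w_iH_s\big(\xi^T(m_i-m_j^0),\ \xi^T(\Sigma_i-\Sigma_j^0)\xi\big)-w_j^0\,1_{\{s=0\}}\Big|\le C\,\mathcal D(F)
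\]
for all $\|\xi\|\le1$ and $0\le s\le2K+2$.
\end{lemma}

\begin{proof}
Suppose the claim fails for $F_n$ with $C=n$. Along a subsequence, each atom either converges, or has $\|m_i\|\to\infty$ with $m_i/\|m_i\|$ convergent. Let $I_j$ consist of the atoms that tend to $\theta_j^0$, and let $I_0$ contain the rest. Fix $j$ and $s$.

Project by $\pi(m,\Sigma)=(\xi^Tm,\xi^T\Sigma\xi)$. For $\xi$ outside a proper algebraic set, the images of all atoms of $F_n$ outside $I_j$, and of all other true atoms, stay away from $z^0=\pi(\theta_j^0)$. The expression to be bounded is a polynomial in $\xi$ of degree at most $s$. So it suffices to bound it at finitely many such $\xi$. Fix one.

We may assume that the atoms of $F_n$ and $F_0$ have exactly $N\le K+K_0$ distinct images, of which $N_1$ tend to $z^0$. Let $H=H_s(\cdot-z^0)$. By Lemma~\ref{lem:gap}(a), there is a heat polynomial $v_n$ of degree less than $2N$ such that $v_n-H$ has double zeros at these $N_1$ points and $v_n$ has double zeros at the other $N-N_1$. The expression to be bounded equals
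\[
\int v_n\circ\pi\,d(F_n-F_0)=\int v_n(\xi^Ty,0)\,(f_{F_n}-f_0)(y)\,dy.
\]
It is therefore enough to show that the coefficient norms $\|v_n\|$ are bounded.

If they are not, then along a subsequence $v_n/\|v_n\|$ and $(v_n-H)/\|v_n\|$ have a common limit $v\ne0$. Property S2 applied to the second sequence gives $\mathcal Z_v(\{z^0\})\ge N_1$. Applied to the first, it then shows that $\mathcal Z_{v_n}$ has mass at least $N_1$ near $z^0$. Hence $\mathcal Z_{v_n}(\R^2)\ge N$, which contradicts S1.
\end{proof}

The last lemma is an inverse bound with explicit dependence on the number of atoms.

\begin{lemma}\label{lem:quant}
There is $C$, depending only on $p$ and $\mathcal S$, with the following property. Let $A\ge\max(N,2)$. Let $\mu$ be a signed measure on $\Theta$ with total variation at most one and at most $N$ atoms, all with $\|m\|\le A$. Suppose one atom has mass at least $1/A$ in absolute value and is at distance at least $1/A$ from the others. Then $\|f_\mu\|_1\ge A^{-CN}$.
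\end{lemma}

\begin{proof}
Let $\xi$ be uniform on $[1,2]^p$. A polynomial of degree at most two with coefficient norm one has modulus at most $\eta$ at $\xi$ with probability $O(\eta^{1/2})$ \cite{CW}. By a union bound, some projection $y\mapsto\xi^Ty$ keeps the distinguished atom at distance at least $\eta=A^{-C}$ from the others. Projection does not increase the $L_1$ norm. We may therefore work with $\mu=\sum_ic_i\delta_{(x_i,t_i)}$ on the line, with distinguished atom $(x_0,t_0)$.

Choose $r\asymp\eta/A$ with a small constant, such that $t_*=t_0-r^2$ differs from every $t_i$. Put
\[
Y(x)=\sum_{t_i>t_*}c_i\,\phi(x|x_i,t_i-t_*),\qquad I=[x_0,x_0+r].
\]
On $I$, the distinguished term has modulus at least $c/(Ar)$. Every other term has $|x_i-x_0|\ge\eta/2$ or $t_i-t_*\ge\eta/2$, so together they contribute at most $C/\eta$. Thus $|Y|\ge1$ on $I$.

A nonzero combination of $N$ normal densities with distinct variances has at most $2N-2$ zeros \cite{KMV}. Sign changes persist under small perturbations, so $Y$ has $N_1\le2N-2$ sign changes. Let $N_2$ be the number of atoms with $t_i<t_*$. Choose a nonzero heat polynomial $v$ of degree at most $N_1+2N_2$ that has double zeros at these atoms and vanishes, at time $t_*$, at the sign changes of $Y$. By S1, these $N_1$ zeros of $v(\cdot,t_*)$ are simple and there are no others. So $Yv(\cdot,t_*)$ has constant sign, and
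\[
\Big|\int v(x,0)f_\mu(x)\,dx\Big|=\Big|\int v\,d\mu\Big|=\int|Y(x)\,v(x,t_*)|\,dx\ge\int_I|v(x,t_*)|\,dx.
\]
Normalize the last integral to one. Expanding $v(\cdot,t_*)$ in Legendre polynomials on $I$ bounds its coefficients, and hence those of $v(\cdot,0)$, by $A^{CN}$. The Cauchy--Schwarz inequality now gives
\[
1\le\|f_\mu\|_1\int v(x,0)^2|f_\mu(x)|\,dx\le A^{CN}\|f_\mu\|_1.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Petralia} Petralia, F., Rao, V., Dunson, D.B.: Repulsive mixtures. Advances in Neural Information Processing Systems 25 (2012)
\bibitem{Xu} Xu, Y., M\"uller, P., Telesca, D.: Bayesian inference for latent biologic structure with determinantal point processes (DPP). Biometrics 72, 955--964 (2016)
\bibitem{Xie} Xie, F., Xu, Y.: Bayesian repulsive Gaussian mixture model. J. Amer. Statist. Assoc. 115, 187--203 (2020)
\bibitem{Quinlan} Quinlan, J.J., Quintana, F.A., Page, G.L.: On a class of repulsive mixture models. TEST 30, 445--461 (2021)
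\bibitem{Fuquene} F\'uquene, J., Steel, M., Rossell, D.: On choosing mixture components via non-local priors. J. R. Stat. Soc. B 81, 809--837 (2019)
\bibitem{HN} Huang, W., Ng, T.L.J.: Bayesian Wasserstein repulsive Gaussian mixture models. arXiv:2504.21391 (2025)
\bibitem{Overlap} Repulsive priors for controlling distributional overlap in Bayesian mixture models. arXiv:2612.28087 (2026)
\bibitem{Nobile} Nobile, A.: Bayesian analysis of finite mixture distributions. PhD thesis, Carnegie Mellon University (1994)
\bibitem{Guha} Guha, A., Ho, N., Nguyen, X.: On posterior contraction of parameters and interpretability in Bayesian mixture modeling. Bernoulli 27, 2159--2188 (2021)
\bibitem{Cai} Cai, D., Campbell, T., Broderick, T.: Finite mixture models do not reliably learn the number of components. International Conference on Machine Learning (2021)
\bibitem{MH} Miller, J.W., Harrison, M.T.: Inconsistency of Pitman--Yor process mixtures for the number of components. J. Mach. Learn. Res. 15, 3333--3370 (2014)
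\bibitem{HoNguyen} Ho, N., Nguyen, X.: Convergence rates of parameter estimation for some weakly identifiable finite mixtures. Ann. Statist. 44, 2726--2755 (2016)
\bibitem{ZZ} Zhang, Y., Zhang, Q.: Solving the Ho--Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265 (2026)
\bibitem{NLRH} Nguyen, H., Le, D., Rinaldo, A., Ho, N.: Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005 (2026)
\bibitem{RM} Rousseau, J., Mengersen, K.: Asymptotic behaviour of the posterior distribution in overfitted mixture models. J. R. Stat. Soc. B 73, 689--710 (2011)
\bibitem{Watanabe} Watanabe, S.: Algebraic Geometry and Statistical Learning Theory. Cambridge University Press (2009)
\bibitem{Angenent} Angenent, S.: The zero set of a solution of a parabolic equation. J. Reine Angew. Math. 390, 79--96 (1988)
\bibitem{GGV} Ghosal, S., Ghosh, J.K., van der Vaart, A.W.: Convergence rates of posterior distributions. Ann. Statist. 28, 500--531 (2000)
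\bibitem{KS} Kasahara, H., Shimotsu, K.: Testing the number of components in normal mixture regression models. J. Amer. Statist. Assoc. 110, 1632--1645 (2015)
\bibitem{CW} Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 233--248 (2001)
\bibitem{KMV} Kalai, A.T., Moitra, A., Valiant, G.: Efficiently learning mixtures of two Gaussians. ACM Symposium on Theory of Computing, 553--562 (2010)
\end{thebibliography}

\end{document}
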